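# Half a Moment Suffices: The Minimax Regret of Online Learning with Slowly Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learner changes its decision, the environment may take a long time to adjust. We study prediction with $N$ experts over $T$ rounds in which a decision held for $n$ rounds still carries an extra loss of up to $w(n)\le 1$. Existing methods charge a fee for each switch, and give $O(\sqrt T)$ regret only when $\sum_n w(n)$ is finite. We determine the minimax policy regret for every non-increasing $w$. Up to universal constants, it equals
$$\sqrt{T\log N}\,\Big(1+\sum_{n\le T/\log N}\frac{w(n)}{\sqrt n}\Big).$$
Thus $O(\sqrt T)$ regret is possible exactly when $\sum_n w(n)/\sqrt n$ converges. The rate is attained by an explicit modification of exponential weights, and the unmodified method provably misses it. We also determine the minimax regret of online convex optimization with memory for every sequence of per-lag Lipschitz constants. Finally, we reduce the regret of stateful posted pricing from $O(T^{3/4})$ to $O(\sqrt T\log T)$.

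## 1 Introduction

Decisions keep having effects after they are withdrawn. A seller who changes pricing policy inherits the inventory left by the old one. A lender who changes its scoring rule still meets applicants who prepared for the previous rule. The appropriate benchmark in such problems is *policy regret* (Merhav et al., 2002; Arora et al., 2012). It compares the learner with what would have happened had one decision been used from the start.

The standard approach is to move slowly. One bounds the total after-effect of a change, treats it as a switching fee, and runs an algorithm that seldom switches. This is optimal when memory has a fixed length or decays geometrically. When memory decays like a small power of time, the fee grows with the horizon and the regret exponent exceeds $1/2$. We ask whether this loss is necessary.

**Formalizing the goal.** In round $t$ the learner chooses an expert $I_t\in[N]$ and suffers $f_t(I_1,\dots,I_t)$. Write $\ell_t(i)=f_t(i,\dots,i)$ for the loss of expert $i$ when it has always been in use.

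**Definition 1.1 (Fading memory).** Let $w:\{1,2,\dots\}\to[0,\infty)$ be non-increasing. The losses have *memory profile $w$* if $\ell_t\in[0,1]^N$ and
$$|f_t(i_1,\dots,i_t)-\ell_t(i_t)|\le w(n)\qquad\text{whenever } i_{t-n+1}=\dots=i_t .$$
The minimax regret is
$$\mathcal R(T,N,w)=\inf_{\text{learners}}\ \sup_{f_1,\dots,f_T}\ \Big\{\mathbb E\sum_{t=1}^T f_t(I_1,\dots,I_t)-\min_i\sum_{t=1}^T\ell_t(i)\Big\},$$
where the supremum is over losses with profile $w$.

**Contribution.** We determine $\mathcal R(T,N,w)$ up to universal constants for all $w\le1$ (Theorem 3.2). The table shows the case $w(n)=n^{-\gamma}$ with $N$ fixed. Its middle column is the bound that follows from known low-switching algorithms (Section 2.2).

| Decay | Low-switching algorithms | Minimax regret |
|---|---|---|
| $\gamma>1$ | $\sqrt T$ | $\sqrt T$ |
| $1/2<\gamma<1$ | $T^{1/(1+\gamma)}$ | $\sqrt T$ |
| $\gamma=1/2$ | $T^{2/3}$ | $\sqrt T\log T$ |
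| $0<\gamma<1/2$ | $T^{1/(1+\gamma)}$ | $T^{1-\gamma}$ |

The main tool is a regret inequality in which the learner *earns* its own squared movement, on all time scales at once. The same idea gives the minimax regret for convex losses with an arbitrary memory profile (Theorem 4.1). It also gives the optimal exponent for stateful posted pricing (Theorem 5.1).

### 1.1 Related Work

**Switching costs and bounded memory.** Kalai and Vempala (2005) and Geulen et al. (2010) obtain $O(\sqrt{T\log N})$ regret with the same order of switches. Altschuler and Talwar (2018) determine the trade-off between regret and the number of switches. Merhav et al. (2002), Cesa-Bianchi et al. (2013) and Anava et al. (2015) study losses with bounded memory. Our sampling rule is a variant of the dartboard coupling of Geulen et al.

**Unbounded memory and stateful environments.** The closest works are Kumar et al. (2023) and Emek et al. (2020). Kumar et al. bound the regret for convex losses through an effective memory capacity, and prove matching lower bounds for finite and geometrically discounted memory. Emek et al. reduce competition with stateful policies to a fixed switching fee. Polynomially slow adjustment appears in de Farias and Megiddo (2006), who work with bandit feedback. We know of no earlier characterization that covers a general profile.

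**Related techniques.** Kapralov and Panigrahy (2011) and Daniely and Mansour (2019) use gains from following trends to offset other costs, including switching costs. Our series has the form of the Maxwell–Woodroofe condition for stationary sequences (Maxwell and Woodroofe, 2000; Peligrad and Utev, 2005). Our use of running minima resembles the pathwise Doob inequalities of Acciaio et al. (2013). Dekel et al. (2014) use a different multi-scale adversary for bandits with switching costs. Our proofs do not rely on these results.

## 2 Setup

### 2.1 Setting and Notation

The losses are fixed before play, and the learner may randomize. It knows $T$ and observes the vector $\ell_t$ after round $t$. Our lower bounds hold even if it observes the whole function $f_t$. Put $L_t=\sum_{s\le t}\ell_s$.

**Runs and ages.** Round $t\ge2$ is a *switch* if $I_t\ne I_{t-1}$. A *run* is a maximal interval on which the expert is constant. The *age* $A_t\ge1$ is the position of round $t$ within its run. Definition 1.1 gives
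$$f_t(I_1,\dots,I_t)\le \ell_t(I_t)+w(A_t).\tag{1}$$
The *warm-up loss*
$$f_t(I_1,\dots,I_t)=\ell_t(I_t)+w(A_t)\,\mathbf 1\{\text{some round }s\le t\text{ is a switch}\}\tag{2}$$
has profile $w$, and we use it in the lower bounds for experts.

**Scales.** Let $N\ge2$ and $m=\lfloor\log_2N\rfloor$. We assume $T\ge m$; for shorter horizons the minimax regret is of order $T$. Define
$$n_*=\lfloor T/m\rfloor,\qquad K=\lfloor\log_2n_*\rfloor,\qquad S=1+\sum_{n=1}^{n_*}\frac{w(n)}{\sqrt n},$$
$$b_k=2^{k/2}w(2^k),\qquad B=\sum_{k=0}^Kb_k .$$
Grouping the terms of $S$ into the ranges $[2^k,2^{k+1})$, and then into the ranges $(2^{k-1},2^k]$, gives the first pair of inequalities below. The second pair follows from the definition of $K$.
$$S-1\le B\le2(S-1),\qquad \frac T{2m}<2^K\le\frac Tm.\tag{3}$$

### 2.2 Desiderata and Significance

**Allow heavy-tailed response times.** Populations often react to a deployed model with a delay (Brown et al., 2022). Suppose that a random individual responds to the model deployed $\tau$ rounds earlier. The expected loss is then $\sum_j\mathbb P(\tau=j)\,c_t(I_t,I_{\max(1,t-j)})$ for some $c_t\in[0,1]$, and it has profile $w(n)=\mathbb P(\tau\ge n)$. The classical condition $\sum_n w(n)<\infty$ says that $\mathbb E\tau<\infty$. Our condition says only that $\mathbb E\sqrt\tau<\infty$.

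**Do better than counting switches.** Exponential weights (Freund and Schapire, 1997) with learning rate $\eta$ can be run with $O(\eta T)$ expected switches. For $w(n)=n^{-\gamma}$ with $\gamma<1$, a run of length $n$ costs $O(n^{1-\gamma})$. For fixed $N$ and $1/T\le\eta\le1$, Jensen's inequality then gives regret $O(1/\eta+T\eta^\gamma)$. The best choice of $\eta$ yields $O(T^{1/(1+\gamma)})$. No change of analysis or coupling improves this.

**Proposition 2.1.** Let $N=2$ and $w(n)=n^{-\gamma}$ with $0<\gamma<1$. Suppose that a learner satisfies $\mathbb P(I_t=i)\propto e^{-\eta L_{t-1}(i)}$, where $\eta>0$ may depend on $T$. Then its worst-case regret is $\Omega(T^{1/(1+\gamma)})$.

## 3 Floor-Corrected Hedge

### 3.1 The Procedure

For each scale $2^k$, the learner records the smallest probability that each expert has had since the last multiple of $2^k$. We call this record a *floor*. The usual exponential weight is divided by a small power of the floors.

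> **Floor-Corrected Hedge (FCH).** The inputs are a rate $\eta>0$ and a probability vector $(\pi_0,\dots,\pi_K)$.
>
> Set $p_0(i)=\mu_{k,0}(i)=1/N$. Write $\Omega_t=\{(i,y):0<y\le p_t(i)\}$, and draw a dart $(I_0,Y_0)$ uniformly from $\Omega_0$. For $t=1,\dots,T$:
>
> 1. Set
> $$u_t(i)=e^{-\eta L_{t-1}(i)}\prod_{k=0}^K\mu_{k,t-1}(i)^{-\pi_k/4},\qquad p_t(i)=\frac{u_t(i)}{\sum_ju_t(j)} .$$
> 2. If the dart lies in $\Omega_t$, keep it. Otherwise redraw it uniformly from $\Omega_t\setminus\Omega_{t-1}$. Call the result $(I_t,Y_t)$.
> 3. Play $I_t$ and observe $\ell_t$.
> 4. For every $k$ and $i$, set
> $$\mu_{k,t}(i)=\begin{cases}p_t(i)&\text{if }2^k\text{ divides }t,\\ \min\{\mu_{k,t-1}(i),\,p_t(i)\}&\text{otherwise.}\end{cases}$$

A round takes $O(N(K+1))$ operations. The vectors $p_t$ and $\mu_{k,t}$ are positive and do not depend on the dart.

### 3.2 Technical Details

**Role of the floors.** Of two experts with equal cumulative loss, FCH prefers the one whose probability was recently lower. It therefore bets that trends will continue. A sustained trend forces the learner to move, but it also makes this bet pay. Define
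$$H_{k,t}=\sum_i\Big(\sqrt{\mu_{k,t}(i)}-\sqrt{\mu_{k,t-1}(i)}\Big)^2 .$$
Lemma A.1 shows that FCH satisfies the usual regret bound, up to a constant factor, *minus* $\frac1{4\eta}\sum_k\pi_k\sum_tH_{k,t}$.

**Role of the dart.** Ages between $2^k$ and $2^{k+1}$ arise only in runs of length at least $2^k$. A window of $2^k$ rounds starts at most one such run, however many switches it contains. So it suffices to count the windows that contain a switch. By Lemma A.2, the window ending at a multiple $t$ of $2^k$ contains one with probability at most $2\sqrt{H_{k,t}}$.

**Choice of $\pi$ and $\eta$.** Balancing these two quantities at every scale leads to
$$\pi_k=\frac{b_k}B,\qquad \eta=\frac{\sqrt{2m/T}}{1/2+2B}.\tag{4}$$
If $B=0$, any $\pi$ will do.

### 3.3 Theoretical Guarantees

**Theorem 3.1 (Regret of FCH).** For every non-increasing $w\ge0$ and all $\ell_1,\dots,\ell_T\in[0,1]^N$, FCH with the parameters (4) satisfies
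$$\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)+w(A_t)\big)-\min_iL_T(i)\le17\,S\sqrt{mT}.\tag{5}$$
With $\pi_k=1/(K+1)$ and $\eta=\sqrt{m/T}/(K+1)$, the left side of (5) is at most
$$\Big(4(K+1)+11\sum_{n\le n_*}w(n)^2\Big)\sqrt{mT}.$$

The second choice does not depend on $w$. It gives regret $O(\sqrt{mT}\log T)$ for every profile with $w(n)=O(n^{-1/2})$.

**Theorem 3.2 (Minimax regret).** For every non-increasing $w$ with values in $[0,1]$, every $N\ge2$ and every $T\ge m$,
$$\tfrac1{140}\,S\sqrt{mT}\ \le\ \mathcal R(T,N,w)\ \le\ 17\,S\sqrt{mT}.$$

Evaluating $S$ gives the following consequence.

**Corollary 3.3.** For fixed $N$ and $w\le1$, we have $\mathcal R(T,N,w)=O(\sqrt T)$ if and only if $\sum_{n\ge1}w(n)/\sqrt n<\infty$. For $w(n)=n^{-\gamma}$, with constants depending only on $\gamma$,
$$\mathcal R(T,N,w)\asymp\begin{cases}\sqrt{mT}&\gamma>1/2,\\ \sqrt{mT}\,\log(2T/m)&\gamma=1/2,\\ m^{\gamma}\,T^{1-\gamma}&0\le\gamma<1/2.\end{cases}$$

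## 4 Extension

We now turn to convex decisions. Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter $D>0$. In round $t$ the learner chooses $x_t\in\mathcal X$ and suffers $f_t(x_t,x_{t-1},\dots,x_{t-T+1})$, where $x_s=x_1$ for $s<1$.

Fix $\alpha_0,\dots,\alpha_{T-1}\ge0$, not all zero. We assume that $\ell_t(x)=f_t(x,\dots,x)$ is convex and that
$$|f_t(z_0,\dots,z_{T-1})-f_t(z'_0,\dots,z'_{T-1})|\le\sum_{j=0}^{T-1}\alpha_j\|z_j-z_j'\|.\tag{6}$$
Then $\ell_t$ is Lipschitz with constant $G=\sum_j\alpha_j$. After the round, the learner observes a subgradient $g_t$ of $\ell_t$ at $x_t$ with $\|g_t\|\le G$. Regret is measured against $\min_x\sum_t\ell_t(x)$.

This covers the linear dynamics of Kumar et al. (2023). Expressed in terms of $\alpha$ alone, their bound for general dynamics is $O\big(D\sqrt{TG\sum_j(j+1)\alpha_j}\big)$. We show that the minimax regret is governed instead by
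$$\Gamma=\sum_{j=0}^{T-1}\alpha_j\sqrt{j+1}.$$

The algorithm is projected gradient descent (Zinkevich, 2003) with a pull toward past iterates. Start from any $x_1\in\mathcal X$ and set
$$x_{t+1}=\Pi_{\mathcal X}\Big(x_t-\eta g_t-\frac14\sum_{j=1}^{T-1}\frac{\pi_j}j\,(x_t-x_{t-j})\Big),\tag{7}$$
where
$$\pi_j=\frac{\alpha_j\sqrt j}{\sum_{i\ge1}\alpha_i\sqrt i},\qquad\eta=\frac D{\Gamma\sqrt{8T}} .$$
If $\alpha_j=0$ for all $j\ge1$, take $\pi=0$.

**Theorem 4.1 (Convex losses).** The method (7) has regret at most $4D\Gamma\sqrt T$. Conversely, for every $\mathcal X$, every $\alpha$ and every learner, there are affine losses satisfying (6) on which the expected regret is at least $D\Gamma\sqrt T/56$.

By Cauchy–Schwarz, $\Gamma^2\le G\sum_j(j+1)\alpha_j$. The two sides have the same order for uniform finite memory and for geometric memory, which is consistent with the earlier lower bounds. For $\alpha_j=(j+1)^{-1-\gamma}$ with $1/2<\gamma<1$, the earlier bound is $T^{1-\gamma/2}$ and the minimax regret is $\Theta(\sqrt T)$.

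## 5 Application

**Stateful posted pricing.** We consider the dynamic resource allocation model of Emek et al. (2020) with $k_t$-demand buyers. Each resource is available during an interval of rounds and arrives with at most $C\ge1$ units. At most $W\ge1$ resources are available at once. Resources and buyers are fixed in advance by an adversary.

In round $t$, the seller offers some in-stock resources at nonnegative prices. The buyer has a value for each resource and a quota $k_t$, and the $k_t$ largest values sum to at most one. The buyer ranks the offered resources by value minus price, breaking ties by a fixed order. It takes one unit of each of the top $k_t$ resources for which this difference is positive. Its values and quota are then revealed.

A *policy* maps the round and its current inventory to an offer. The seller competes with the best of $N$ policies, each run from the first round on its own inventory.

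Emek et al. show that the seller can start imitating a policy from any inventory at an expected cost of $O(\sqrt{CWT})$. Using this as a switching fee, they obtain regret $O((CW)^{1/4}T^{3/4}\sqrt{\log N})$. A small change to their imitation rule makes the cost $O(\sqrt{CWn})$ on a run of length $n$, so Theorem 3.1 applies.

**Theorem 5.1.** There is a posted-price mechanism with expected regret at most
$$68\sqrt{CW\,mT}\,(1+\ln T).$$
Every mechanism has worst-case regret $\Omega(\sqrt T)$, even when $C=W=1$ and $N=2$.

## 6 Conclusion

The cost of memory in full-information online learning is determined by the half moment of the memory profile, both for finitely many experts and for convex decisions. In each case a small correction to a standard algorithm attains the minimax rate.

Our results concern expected regret against losses fixed in advance. They use feedback about the counterfactual losses $\ell_t$, and do not address bandit feedback. In the pricing application, the logarithmic factor and the optimal dependence on $C$ and $W$ remain open.

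## A Proofs

### A.1 The upper bound

We first show that movement of the floors is paid for by the losses. We then bound the warm-up cost by that movement.

**Lemma A.1.** For every $\eta>0$, every probability vector $\pi$ and every expert $i^*$,
$$\sum_{t=1}^T\langle p_t,\ell_t\rangle-L_T(i^*)+\frac1{4\eta}\sum_{k=0}^K\pi_k\sum_{t=1}^TH_{k,t}\le\frac{2m}\eta+\frac{\eta T}4 .$$

*Proof.* Put
$$Z_t=\sum_iu_t(i),\qquad M_{k,t}=\sum_i\mu_{k,t}(i),\qquad r_{k,t}(i)=\frac{\mu_{k,t-1}(i)}{\mu_{k,t}(i)},$$
where $u_{T+1}$ is also defined by the formula in step 1. By Cauchy–Schwarz,
$$\frac{Z_{t+1}}{Z_t}=\sum_ip_t(i)\,e^{-\eta\ell_t(i)}\prod_kr_{k,t}(i)^{\pi_k/4}
\le\Big(\sum_ip_t(i)e^{-2\eta\ell_t(i)}\Big)^{1/2}\Big(\sum_ip_t(i)\prod_kr_{k,t}(i)^{\pi_k/2}\Big)^{1/2}.$$
By Hoeffding's lemma, the logarithm of the first factor is at most $-\eta\langle p_t,\ell_t\rangle+\eta^2/4$. By the weighted AM–GM inequality and $\ln z\le z-1$, the logarithm of the second factor is at most
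$$\frac12\sum_k\pi_k\sum_ip_t(i)\Big(\sqrt{r_{k,t}(i)}-1\Big).$$

In step 4, each floor either stays unchanged or becomes $p_t(i)$. In both cases
$$2p_t(i)\Big(\sqrt{r_{k,t}(i)}-1\Big)=\mu_{k,t-1}(i)-\mu_{k,t}(i)-\Big(\sqrt{\mu_{k,t}(i)}-\sqrt{\mu_{k,t-1}(i)}\Big)^2 .$$
Indeed, both sides vanish in the first case, and both equal $2\sqrt{p_t(i)\mu_{k,t-1}(i)}-2p_t(i)$ in the second. Therefore
$$\ln\frac{Z_{t+1}}{Z_t}\le-\eta\langle p_t,\ell_t\rangle+\frac{\eta^2}4+\frac14\sum_k\pi_k\big(M_{k,t-1}-M_{k,t}-H_{k,t}\big).$$

Sum over $t$. We have $M_{k,0}-M_{k,T}\le1$ and $Z_1=N^{5/4}$. All floors are at most one, so $Z_{T+1}\ge e^{-\eta L_T(i^*)}$. Dividing by $\eta$ gives the claim with $(5\ln N+1)/4$ in place of $2m$. Since $\ln N\le2m\ln2$, that quantity is at most $2m$. ∎

**Lemma A.2.** The expert $I_t$ has law $p_t$. If $t\le T$ is a positive multiple of $2^k$, then the window $(t-2^k,t]$ contains a switch with probability at most $2\sqrt{H_{k,t}}$.

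*Proof.* Every $\Omega_t$ has measure one, so $\Omega_{t-1}\setminus\Omega_t$ and $\Omega_t\setminus\Omega_{t-1}$ have equal measure. By induction, $(I_t,Y_t)$ is uniform on $\Omega_t$. This proves the first claim.

Let $s=t-2^k$. If the dart at time $s$ lies in $\Omega_s\cap\dots\cap\Omega_t$, it is not redrawn during the window. Since $\mu_{k,t-1}(i)=\min_{s\le j<t}p_j(i)$, this intersection has measure $\sum_i\min\{\mu_{k,t-1}(i),p_t(i)\}$. The probability of a switch is therefore at most
$$\sum_i\big(p_t(i)-\mu_{k,t-1}(i)\big)_+\le\sum_i2\sqrt{p_t(i)}\,\Big|\sqrt{p_t(i)}-\sqrt{\mu_{k,t-1}(i)}\Big|\le2\sqrt{H_{k,t}} .$$
The last step uses Cauchy–Schwarz and $\mu_{k,t}=p_t$. ∎

**Lemma A.3.** Suppose that $\pi_k>0$ whenever $b_k>0$, and read $0/0$ as $0$. Then
$$\mathbb E\sum_{t=1}^Tw(A_t)\le\frac1{4\eta}\sum_k\pi_k\sum_tH_{k,t}+4\eta T\sum_k\frac{b_k^2}{\pi_k}+(1+\sqrt2)\,B\sqrt{mT}.$$

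*Proof.* Let $J_k$ be the number of runs of length at least $2^k$, and put $c_k=2^kw(2^k)=2^{k/2}b_k$. Within one such run, the rounds with age in $[2^k,2^{k+1})$ cost at most $c_k$ in total. Hence
$$\sum_tw(A_t)\le\sum_{k=0}^Kc_kJ_k+T\,w(2^K).$$

A run counted by $J_k$ starts no later than round $T-2^k+1$. Its first round therefore lies in a window $(t-2^k,t]$ with $2^k\mid t$ and $t\le T$. Each window contains at most one such first round, and every first round other than round 1 is a switch. By Lemma A.2,
$$\mathbb EJ_k\le1+\sum_{t\le T:\ 2^k\mid t}2\sqrt{H_{k,t}} .$$

For $b_k>0$, apply
$$2c_k\sqrt{H_{k,t}}\le\frac{\pi_kH_{k,t}}{4\eta}+\frac{4\eta c_k^2}{\pi_k}$$
to each of the at most $T/2^k$ windows. Since $c_k^2=2^kb_k^2$, this gives the first two terms of the lemma. The remaining terms are bounded using (3):
$$\sum_kc_k\le2^{K/2}B\le B\sqrt{mT},\qquad T\,w(2^K)=T\,2^{-K/2}b_K\le B\sqrt{2mT}.\qquad∎$$

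**Proof of Theorem 3.1.** By Lemma A.2, $\mathbb E\ell_t(I_t)=\langle p_t,\ell_t\rangle$. When Lemmas A.1 and A.3 are added, the terms $H_{k,t}$ cancel. The left side of (5) is thus at most
$$\frac{2m}\eta+\eta T\Big(\frac14+4\sum_k\frac{b_k^2}{\pi_k}\Big)+(1+\sqrt2)\,B\sqrt{mT}.\tag{8}$$

With the parameters (4), the factor multiplying $\eta T$ is $1/4+4B^2\le(1/2+2B)^2$. So (8) is at most $\big(\sqrt2+(1+5\sqrt2)B\big)\sqrt{mT}$. Since $B\le2(S-1)$, this is at most $17S\sqrt{mT}$.

With the second choice of parameters, (8) is at most
$$\Big(2(K+1)+\tfrac14+4\sum_kb_k^2+(1+\sqrt2)B\Big)\sqrt{mT}.$$
The stated bound follows from $2B\le K+1+\sum_kb_k^2$ and $\sum_kb_k^2\le2\sum_{n\le n_*}w(n)^2$. ∎

### A.2 The lower bound

The adversary plants a weak trend at every scale, and each trend reinforces the noise that preceded it. This correlation makes the contributions of the scales add linearly. Independent trends would add only in squares.

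Let $n=2^h$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. For $0\le k\le h$, partition $[n]$ into consecutive *$k$-cells* of length $2^k$. Set $\sigma_0(t)=\xi_t$. For $k\ge1$, let $F$ be the first half of the $k$-cell containing $t$, and set
$$\sigma_k(t)=\begin{cases}0&t\in F,\\ \operatorname{sign}\big(\sum_{s\in F}\xi_s\big)&t\notin F,\end{cases}$$
with $\operatorname{sign}0=0$. We will use the following property.

**(P)** The variable $\sigma_k(t)$ has mean zero. It depends only on those $\xi_s$ with $s\le t$ that lie in the $k$-cell of $t$.

**Lemma A.4.** For all $a_0,\dots,a_h\ge0$, the sum $U=\sum_{t=1}^n\sum_{k=0}^ha_k\sigma_k(t)$ satisfies
$$\mathbb E|U|\ge\frac{\sqrt n}{14}\sum_{k=0}^ha_k2^{k/2}.$$

*Proof.* Put $U_k=\sum_t\sigma_k(t)$ and $Z=U_0/\sqrt n$. Then $\mathbb EZ^4\le3$ and $\|U_0\|_2=\mathbb E[U_0Z]=\sqrt n$.

For $k\ge1$, the variable $U_k$ is $2^{k-1}$ times a sum of $n/2^k$ independent centered variables bounded by one. Hence
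$$\|U_k\|_2\le\tfrac12\sqrt n\,2^{k/2}.$$
The Khinchin inequality $\mathbb E|\xi_1+\dots+\xi_r|\ge\sqrt{r/2}$ (Szarek, 1976) gives
$$\mathbb E[U_kZ]=\frac{2^{k-1}}{\sqrt n}\cdot\frac n{2^k}\cdot\mathbb E|\xi_1+\dots+\xi_{2^{k-1}}|\ge\tfrac14\sqrt n\,2^{k/2}.$$

Let $V=\sqrt n\,\big(a_0+\frac12\sum_{k\ge1}a_k2^{k/2}\big)$. We have shown that $\|U\|_2\le V$ and $\mathbb E[UZ]\ge V/2$. Two applications of Hölder's inequality give
$$\frac{V^2}4\le\|U\|_{4/3}^2\|Z\|_4^2\le\sqrt3\,\|U\|_1\|U\|_2\le\sqrt3\,V\,\mathbb E|U| .$$
So $\mathbb E|U|\ge V/(4\sqrt3)$, and the claim follows from $8\sqrt3<14$. ∎

**Proof of Theorem 3.2.** The upper bound follows from (1) and Theorem 3.1. We prove the lower bound.

*The losses.* Take $h=K$ and $n=2^K$. Define
$$v_0=1,\qquad v_k=w(2^k)\ \ (1\le k\le K),\qquad v_k=0\ \ (k>K),\qquad a_k=v_k-v_{k+1}.$$
The $a_k$ are nonnegative and sum to one.

Divide the first $mn\le T$ rounds into $m$ epochs of length $n$, each with an independent copy of the construction above. Label the experts by vectors $(y^1(i),\dots,y^m(i))\in\{\pm1\}^m$ so that every vector is used. At local time $t$ of epoch $e$, let
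$$X_t=\sum_ka_k\sigma_k(t)\in[-1,1],\qquad\ell_t(i)=\frac{1-y^e(i)X_t}2 .$$
After the last epoch let $\ell_t=0$. Use the warm-up loss (2) throughout.

*The learner's loss.* Fix an epoch $e$ and write $y_t=y^e(I_t)$. Let $E_t$ be the event that some switch has occurred by this round.

Let $s$ be the first round of the $k$-cell containing $t$. The learner chooses $y_s$ before seeing anything that depends on the signs in this cell. By (P), $\mathbb E[y_s\sigma_k(t)]=0$. If $y_t\ne y_s$, then $E_t$ holds and $A_t<2^k$. Therefore
$$\tfrac12\mathbb E[y_t\sigma_k(t)]=\tfrac12\mathbb E[(y_t-y_s)\sigma_k(t)]\le\mathbb P(E_t\text{ and }A_t<2^k).$$

For an integer $A\ge1$, let $j\ge1$ be the least index with $2^j>A$. Then $\sum_{k:\,2^k>A}a_k=v_j\le w(A)$. Multiplying the last display by $a_k$ and summing over $k$ gives
$$\tfrac12\mathbb E[y_tX_t]\le\mathbb E\big[w(A_t)\mathbf 1_{E_t}\big].$$
So the learner's expected loss is at least $1/2$ in every round of every epoch. Its later losses are nonnegative.

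*The best expert.* Let $U^e$ be the sum of $X_t$ over epoch $e$. Some expert matches the signs of all the $U^e$, and its total loss is $mn/2-\frac12\sum_e|U^e|$. By Lemma A.4, the expected regret is at least
$$\frac{m\sqrt n}{28}\sum_{k=0}^Ka_k2^{k/2}=\frac{m\sqrt n}{28}\Big(1+\big(1-2^{-1/2}\big)\sum_{k=1}^Kb_k\Big),$$
where the equality is summation by parts.

By (3) and $b_0\le1$, we have $S\le2+\sum_{k\ge1}b_k$, so the bracket is at least $0.29\,S$. Also $m\sqrt n\ge\sqrt{mT/2}$. The expected regret is therefore at least $S\sqrt{mT}/140$. Some fixed realization of the signs gives at least this much regret. ∎

### A.3 Proof of Proposition 2.1

Put $n=\lceil1/\eta\rceil$ and use the warm-up loss (2). We consider two sequences.

First let $\ell_t=(1,0)$ for all $t$. For $t\le n$, expert 1 has probability at least $1/(1+e)>1/4$. The regret is at least $\min(n,T)/4$.

Next alternate $n$ rounds of $(1,0)$ with $n$ rounds of $(0,1)$. In round $jn+1$, expert 1 has probability $1/2$ for even $j$, and at most $1/(1+e)$ for odd $j$. The experts played in two consecutive such rounds therefore differ with probability at least $1/5$. It follows that every round $t>n$ has expected warm-up cost at least $w(2n)/5$. Moreover, Jensen's inequality and telescoping give
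$$\sum_t\mathbb E\ell_t(I_t)\ge-\frac1\eta\ln\Big(\frac12\sum_ie^{-\eta L_T(i)}\Big)\ge\min_iL_T(i).$$
So the regret is at least $(T-n)(2n)^{-\gamma}/5$.

The larger of the two bounds is $\Omega(T^{1/(1+\gamma)})$. ∎

### A.4 Proof of Theorem 4.1

*Upper bound.* Fix $x^*\in\mathcal X$. For $j\ge1$ put
$$\delta_{t,j}=x_t-x_{t-j},\qquad Q_j=\sum_{t=1}^T\|\delta_{t,j}\|^2,\qquad \tilde g_t=\eta g_t+\frac14\sum_{j\ge1}\frac{\pi_j}j\delta_{t,j}.$$
Projection is nonexpansive, so $\|x_{t+1}-x^*\|^2\le\|x_t-\tilde g_t-x^*\|^2$. Expanding and summing gives
$$\sum_t\langle \tilde g_t,x_t-x^*\rangle\le\frac{D^2}2+\frac12\sum_t\|\tilde g_t\|^2\le\frac{D^2}2+\eta^2G^2T+\frac1{16}\sum_{j\ge1}\frac{\pi_j}jQ_j .$$
The second step uses $\frac12\|a+b\|^2\le\|a\|^2+\|b\|^2$, Jensen's inequality and $j^{-2}\le j^{-1}$.

Next,
$$2\langle\delta_{t,j},x_t-x^*\rangle=\|\delta_{t,j}\|^2+\|x_t-x^*\|^2-\|x_{t-j}-x^*\|^2 .$$
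On summing over $t$, all but $j$ of the negative terms cancel. Hence $\sum_t\langle\delta_{t,j},x_t-x^*\rangle\ge\frac12(Q_j-jD^2)$. Substituting this and using convexity of $\ell_t$, we get
$$\sum_t\big(\ell_t(x_t)-\ell_t(x^*)\big)+\frac1{16\eta}\sum_{j\ge1}\frac{\pi_j}jQ_j\le\frac{5D^2}{8\eta}+\eta G^2T.\tag{9}$$

By (6) and Cauchy–Schwarz, the learner's total loss exceeds $\sum_t\ell_t(x_t)$ by at most
$$\sum_{j\ge1}\alpha_j\sqrt{TQ_j}\le\sum_{j\ge1:\,\alpha_j>0}\Big(\frac{\pi_jQ_j}{16\eta j}+\frac{4\eta Tj\alpha_j^2}{\pi_j}\Big)=\frac1{16\eta}\sum_{j\ge1}\frac{\pi_j}jQ_j+4\eta T\Big(\sum_{j\ge1}\alpha_j\sqrt j\Big)^2 .$$
Add this to (9). Both $G$ and $\sum_j\alpha_j\sqrt j$ are at most $\Gamma$, so the regret is at most
$$\frac{5D^2}{8\eta}+5\eta T\Gamma^2=\frac{10}{\sqrt8}D\Gamma\sqrt T\le4D\Gamma\sqrt T .$$

*Lower bound.* Choose two points of $\mathcal X$ at distance $D$. Let $y$ be an affine, 1-Lipschitz function that takes the values $\pm D/2$ at these points. Use the construction of Appendix A.2 with $h=\lfloor\log_2T\rfloor$ and $n=2^h$. Put $k(j)=\lfloor\log_2(j+1)\rfloor\le h$ and define
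$$f_t(z_0,\dots,z_{T-1})=-\sum_{j=0}^{T-1}\alpha_j\,\sigma_{k(j)}(t)\,y(z_j)\quad(t\le n),\qquad f_t=0\quad(t>n).$$
These losses are affine and satisfy (6).

The $k(j)$-cell of $t$ has length at most $j+1$, so it starts no earlier than round $\max(1,t-j)$. By (P), $\sigma_{k(j)}(t)$ is centered and independent of $x_{t-j}$. The learner's expected loss is therefore zero.

The better of the two chosen points has loss $-\frac D2|U|$, where $U$ is the sum in Lemma A.4 with $a_k=\sum_{j:\,k(j)=k}\alpha_j$. Since $n\ge T/2$ and $2^{k(j)}\ge(j+1)/2$, the expected regret is at least
$$\frac{D\sqrt n}{28}\sum_j\alpha_j2^{k(j)/2}\ge\frac{D\Gamma\sqrt T}{56}.$$
Again, some fixed realization of the signs gives at least this much regret. ∎

## B Posted Pricing

This appendix proves Theorem 5.1.

**The mechanism.** Put $Q=CW$. The seller simulates every policy on its own inventory, and lets $\ell_t(i)$ be one minus the revenue of policy $i$ in round $t$. These vectors do not depend on the seller's actions. It runs FCH on them with $w(a)=3\sqrt{Q/a}$.

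In round $t$, call a resource *short* if the seller has fewer units of it than policy $I_t$ has. Let $\varepsilon_a=\min\{1,\sqrt{Q/a}\}$. With probability $\varepsilon_{A_t}$ the seller *closes* and offers nothing. Otherwise it makes the offer of policy $I_t$ with the short resources removed. Every resource offered in this way is in stock. This is the imitation rule of Emek et al. (2020), with a closing probability that decreases with age.

**Cost of one run.** Condition on $I_1,\dots,I_T$, which do not depend on the closing coins, and fix a run of length $n$. Define the deficit
$$\Phi=\sum_{\text{available }r}\big(\text{policy's stock of }r-\text{seller's stock of }r\big)_+\in[0,Q].$$
Arrivals and departures of resources do not increase $\Phi$.

Suppose that the policy sells $q$ short resources in a given round, and call the round a *conflict* if $q\ge1$. There are three cases.

- If the seller closes, $\Phi$ falls by at least $q$.
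- If the seller is open and $q=0$, the buyer takes the same set from the seller as from the policy. The revenues agree and $\Phi$ is unchanged.
- If the seller is open and $q\ge1$, the buyer takes the non-short part of that set and at most $q$ replacements. The short resources lower $\Phi$ by $q$, and the replacements raise it by at most $q$.

Thus $\Phi$ never increases during the run, and at most $Q$ rounds are both closed and conflicts. Whether a round is a conflict is determined before its coin is tossed. Hence
$$\sum_{a=1}^n\varepsilon_a\,\mathbb P(\text{conflict at age }a)\le Q .$$
Since $\varepsilon_a\ge\varepsilon_n$, the expected number of conflicts is at most $\min\{n,Q/\varepsilon_n\}\le\sqrt{Qn}$. The expected number of closed rounds is at most $2\sqrt{Qn}$.

Revenue is lost only in these two kinds of round, and at most one unit is lost in each. The expected shortfall on the run is therefore at most $3\sqrt{Qn}\le\sum_{a\le n}w(a)$.

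**Upper bound.** Summing over runs shows that the regret is at most the left side of (5). Here $S\le1+3\sqrt Q\,(1+\ln T)\le4\sqrt Q\,(1+\ln T)$, so Theorem 3.1 gives the stated bound.

**Lower bound.** Let $T\ge3$. In each round, one new resource with one unit is available for that round only. The buyer's value is $1/3+1/T$ or $2/3+1/T$, independently and with equal probability. Every price earns at most $1/3+1/T$ in expectation, so every mechanism earns at most $T/3+1$.

Now consider the two policies that always post $1/3$ and $2/3$. The first earns exactly $T/3$. The second earns $T/3$ plus one third of a sum of $T$ independent uniform signs. The better of the two earns $T/3+\Omega(\sqrt T)$ in expectation. ∎
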